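# The condition number of the multilevel Matérn covariance matrix in high dimensions: a sharp law with a transition at $(cd)^{d/2}$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel kriging replaces an ill-conditioned covariance matrix by the covariance matrix $\mathbf C_{\mathbf W}$ of the contrasts that annihilate a polynomial trend. A trend of higher degree improves the conditioning but worsens the predictor. In this paper it is determined how much stability can be gained at no statistical cost. The covariance is Matérn, the $N$ locations are uniform on the unit sphere of $\mathbb R^d$, and $N$ grows faster than every power of $d$. If $N^{2/d}/d\to c<\infty$, the predictor is asymptotically efficient exactly when the trend has $o(N)$ terms. For every such trend, both extreme eigenvalues of $\mathbf C_{\mathbf W}$ are found with their sharp constants. The best condition number tends to an explicit function of $c$ and the smoothness. It tends to $1$ if $c=0$, a range that includes superexponential sample sizes. If $c=\infty$, the condition number diverges for every trend with $o(N)$ terms.

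## 1. Introduction

The Best Linear Unbiased Predictor (BLUP) of a spatial field is computed from a linear system in the covariance matrix $\mathbf C$ of the observations. For large datasets this matrix is badly conditioned. The multilevel method of Castrillón-Candás [1], which extends [2] to high dimensions, works instead with $\mathbf C_{\mathbf W}=\mathbf W\mathbf C\mathbf W^{\rm T}$. The rows of $\mathbf W$ are orthonormal and annihilate the polynomials of total degree at most $w$.

The guarantee given in [1] for the condition number is $\kappa(\mathbf C_{\mathbf W})\le\kappa(\mathbf C)$. The experiments there show much more. For 64,000 random locations on the sphere in $\mathbb R^{20}$, a cubic trend reduces the condition number from $2\times10^8$ to $17$. In the three dimensional test of the same size it remains near $10^6$.

Raising $w$ also adds unbiasedness constraints, and these increase the prediction error. This suggests a question: *how small can $\kappa(\mathbf C_{\mathbf W})$ be made before the predictor loses accuracy, and how does the answer depend on the dimension?*

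Lower bounds on the eigenvalues of kernel matrices in terms of the separation distance go back to [3, 4]. In fixed dimension, the stability of polynomial trends of growing degree on the sphere is studied in [5], and well conditioned multilevel blocks are constructed in [6]. A recent multilevel treatment of universal kriging is [7].

For growing dimension the closest results come from random matrix theory. El Karoui [8] showed that when $N\asymp d$, a kernel matrix is close to an affine kernel matrix plus a multiple of the identity. Ghorbani, Mei, Misiakiewicz and Montanari [9] showed on the sphere that the part of degree at least $k$ is close to a multiple of the identity, when $k$ is fixed and $N$ is somewhat smaller than $d^k$. For $N\asymp d^k$ the bulk spectrum is found in [10, 11], and extreme eigenvalues for independent coordinates in [12]. Non-asymptotic bounds, with logarithmic factors or constants depending on the degree, are given in [13, 14]. The sharp results in this literature concern fixed degrees and polynomially many observations.

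In this paper the question is answered beyond the polynomial range, where the relevant degrees tend to infinity. It is shown that
$$\kappa(\mathbf C_{\mathbf W})\sim\frac{1+\max\{\gamma,\psi\}}{1-\psi}.$$
The number $\gamma$ comes from the lowest degree that has not been removed, and it can be sent to zero without loss of efficiency. The number $\psi$ comes from the closest pair of locations. It depends only on the smoothness and on $\lim N^{2/d}/d$. In particular, for Matérn kernels the approximation by a multiple of the identity persists until $N$ is about $(cd)^{d/2}$, and breaks down there. To our knowledge neither the law nor the threshold has appeared before.

The model is set out in Section 2. The condition number is treated in Section 3 and the predictor in Section 4. Section 5 states the two matrix estimates behind these results, and Section 6 concludes. Appendices A and B contain the analytic and probabilistic tools. The main proofs are in Appendix C.

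## 2. Problem setup

Put $n=d-1$. Let $x_1,\dots,x_N$ be independent and uniform on the unit sphere $\mathbb S^n\subset\mathbb R^d$. The observed field is an unknown polynomial of total degree at most $w$ plus a centered field with covariance $\phi(|x-y|)$, where
$$\phi(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac{\sqrt{2\nu}\,r}{\rho}\Big)^{\nu}K_\nu\Big(\frac{\sqrt{2\nu}\,r}{\rho}\Big).$$
The parameters $\nu,\rho>0$ are fixed, and $\mathbf C=(\phi(|x_i-x_j|))_{i,j}$.

On the sphere, the polynomials of degree at most $k$ form a space of dimension
$$p_k=\binom{n+k}{n}+\binom{n+k-1}{n}.$$
Let $\mathcal P_w\subset\mathbb R^N$ consist of the values at the locations of the polynomials of degree at most $w$. If $p_w\le N$, then $\dim\mathcal P_w=p_w$ almost surely, by analyticity. The rows of $\mathbf W$ are any orthonormal basis of $\mathcal P_w^\perp$, for instance the kD-tree basis of [1]. The spectrum of $\mathbf C_{\mathbf W}$ does not depend on this choice. The value $w=-1$, with $p_{-1}=0$, means that there is no trend.

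Let $D_k=p_k-p_{k-1}$, and let $Q_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^n$, normalized by $Q_k(1)=1$. Then
$$\phi(|x-y|)=\sum_{k\ge0}a_kQ_k(x\cdot y),\qquad a_k=D_k\mu_k,$$
where $\mu_k$ is the eigenvalue of the covariance operator on the spherical harmonics of degree $k$. The variance above degree $k$ is $T_k=\sum_{j>k}a_j$. Define the *critical degree* $\ell$ by $p_\ell\le N<p_{\ell+1}$, and set
$$T=T_\ell,\qquad m=\min\{\ell,n\},\qquad b_k=\frac{k(k+n-1)}n,\qquad b=b_\ell .$$

**Assumption 1.** Throughout, $d\to\infty$ and $N=N(d)$ satisfies
$$\frac{\log N}{\log d}\to\infty,\qquad \frac{N^{2/d}}d\to c\in[0,\infty].$$

The degree $w$ may depend on $d$. For random quantities, limits and the relation $\sim$ are in probability. "With high probability" means with probability tending to one. Constants in $\lesssim$ and $\asymp$ do not depend on $d$, and inequalities are asserted for large $d$. Case distinctions are made by passing to subsequences.

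Appendix A shows that $m\to\infty$ and
$$T\sim A\,b^{-\nu},\qquad A=\frac{(\nu/\rho^2)^\nu}{\Gamma(\nu+1)}.$$

## 3. Condition number of the multilevel covariance matrix

Define
$$\gamma=\frac{N\mu_{w+1}}T,\qquad \Psi(z)=\nu\int_1^\infty e^{-zs}s^{-1-\nu}\,ds,\qquad \psi=\Psi\Big(\frac1{2e^2c}\Big).$$
Thus $\psi=0$ if $c=0$, $\psi=1$ if $c=\infty$, and $0<\psi<1$ otherwise.

**Theorem 1.** *Suppose that $p_w=o(N)$.*

*i) If $c<\infty$, then*
$$\lambda_{\min}(\mathbf C_{\mathbf W})\sim(1-\psi)\,T,\qquad \lambda_{\max}(\mathbf C_{\mathbf W})\sim\big(1+\max\{\gamma,\psi\}\big)\,T,$$
*and therefore*
$$\kappa(\mathbf C_{\mathbf W})\sim\frac{1+\max\{\gamma,\psi\}}{1-\psi}.$$

*ii) If $c=\infty$, then $\kappa(\mathbf C_{\mathbf W})\to\infty$.*

Let $w_0$ be the largest degree with $p_{w_0}\le N/\sqrt m$. It depends on $N$ and $d$ only.

**Corollary 2.** *Suppose that $p_w=o(N)$.*

*i) The condition number $\kappa(\mathbf C_{\mathbf W})$ is bounded in probability if and only if $c<\infty$ and $N=O(m\,p_{w+1})$.*

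*ii) For $c<\infty$, its smallest possible limit is $(1+\psi)/(1-\psi)$. This limit is attained by $w=w_0$.*

*iii) For $w=w_0$, one has $\|T^{-1}\mathbf C_{\mathbf W}-\mathbf I\|\to0$ if and only if $c=0$.*

**Remark 1.** The threshold compares two lengths. When $N^{1/d}\to\infty$, the part of the field above degree $\ell$ has correlation length about $b^{-1/2}\approx e\,d^{-1/2}N^{-1/d}$. The closest two locations are about $N^{-2/d}$ apart. These lengths are comparable when $N^{2/d}\asymp d$, and $\psi$ is the limiting residual correlation of the closest pair. For the exponential covariance, $\Psi(z)=e^{-z}-\sqrt{\pi z}\,\operatorname{erfc}\sqrt z$.

**Remark 2.** Since $\mu_0\to\phi(\sqrt2)$, the case $w=-1$ gives, for $c<\infty$,
$$\kappa(\mathbf C)\sim\frac{\phi(\sqrt2)\,N\,b^{\nu}}{A(1-\psi)}.$$
To first order the multilevel transform leaves the smallest eigenvalue unchanged. The whole gain is at the top of the spectrum.

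**Remark 3.** The partial likelihoods of [1] are based on principal submatrices of $\mathbf C_{\mathbf W}$, and the preconditioner there is its diagonal. If $c=0$ and $w=w_0$, each of these matrices is $T(\mathbf I+o_P(1))$ in norm, whatever tree is used.

## 4. Multilevel predictor

Let $x_0$ be a further independent uniform location. Denote by $\mathrm{MSE}_w$ the mean squared error, given the locations, of the BLUP at $x_0$ with a trend of degree $w$. The benchmark $\mathrm{MSE}_{-1}$ is the error when the mean is known.

**Theorem 3.** *Suppose that $c<\infty$ and $p_w\le N$. Then $\mathrm{MSE}_{-1}\sim T$, and*
$$\mathrm{MSE}_w\sim\mathrm{MSE}_{-1}\quad\text{if and only if}\quad p_w=o(N).$$

Thus Theorem 1(i) covers exactly the trends that cost nothing to first order, and Corollary 2(ii) answers the question of the introduction.

## 5. Covariance matrix decomposition

For a set $\mathcal I$ of degrees, let $\mathbf K_{\mathcal I}$ be the positive semidefinite matrix with entries $\sum_{k\in\mathcal I}a_kQ_k(x_i\cdot x_j)$. The range of $\mathbf K_{\le w}$ lies in $\mathcal P_w$, so $\mathbf C_{\mathbf W}=\mathbf W\mathbf K_{>w}\mathbf W^{\rm T}$.

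Let $L$ be the largest degree with $p_L\le n^3N$, and write
$$\mathbf K_{>w}=\mathbf M+\mathbf K_{>L},\qquad \mathbf M=\mathbf K_{(w,L]},\qquad R_k=T_k^{-1}\sum_{j>k}a_jQ_j .$$

Call two points *near* if $|x\cdot y|>n^{-4/b}$, and *far* otherwise. Nearly antipodal points therefore count as near. Let $\mathcal N$ be the set of indices $i$ for which $x_i$ is near another location. Let $\mathbf H$ have entries $R_L(x_i\cdot x_j)$ at near pairs $i\ne j$, and zeros elsewhere.

**Proposition 4.** *If $c<\infty$, then*
$$\|T^{-1}\mathbf K_{>L}-\mathbf I-\mathbf H\|\to0,\qquad \|\mathbf H\|\le\psi+o_P(1).$$

**Proposition 5.** *If $c<\infty$ and $p_w\le N$, then*
$$\|\mathbf M\|\le\gamma T+o_P\big((1+\gamma)T\big),\qquad \|\mathbf M_{\mathcal N\mathcal N}\|=o_P\big((1+\gamma)T\big).$$

**Remark 4.** Proposition 4 is proved by decoupling, in the spirit of [14], after the near pairs have been set aside. Proposition 5 does not follow from the matrix Bernstein inequality. The degrees with $p_k\asymp N$ can carry variance of order $T/m$, and the factor $\log N\gtrsim m$ in that inequality turns this into an error at least as large as the eigenvalues sought. The logarithm is removed in Lemma 11.

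## 6. Conclusions

For Matérn covariances and random locations on a high dimensional sphere, the following has been shown.

i) Up to the scale $N\approx(cd)^{d/2}$, the first order behavior of $\kappa(\mathbf C_{\mathbf W})$ is known for every efficient trend.

ii) Below that scale, a trend chosen from $N$ and $d$ alone makes the condition number tend to one. At that scale the best limit is $(1+\psi)/(1-\psi)$. Above it, no trend with $o(N)$ terms keeps the condition number bounded.

iii) A bounded condition number requires $p_{w+1}\gtrsim N/m$. The stability therefore has a computational price, although it has no first order statistical price.

The results are asymptotic, and the rate of divergence for $c=\infty$ is not determined.

## Appendix A. Spherical harmonics of growing degree

The following facts are standard [15]. An orthonormal basis $Y_{k,1},\dots,Y_{k,D_k}$ of the harmonics of degree $k$ satisfies $\sum_iY_{k,i}(x)Y_{k,i}(y)=D_kQ_k(x\cdot y)$. One has $|Q_k|\le1$ on $[-1,1]$, $Q_k(-u)=(-1)^kQ_k(u)$ and $Q_k'(1)=b_k$. The function $y(\theta)=Q_k(\cos\theta)$ solves
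$$y''+(n-1)\cot\theta\,y'+nb_k\,y=0.\tag{1}$$
Moreover,
$$D_k=\frac{(2k+n-1)\Gamma(k+n-1)}{k!\,\Gamma(n)},\qquad \frac{p_k}{p_{k-1}}=\frac{2k+n}{2k+n-2}\Big(1+\frac{n-1}k\Big).$$
The last ratio decreases in $k$, starting from $n+2$. Hence, for $0\le j<k$,
$$\log\frac{p_k}{p_j}\ge\Big(1-\frac jk\Big)\omega(k),\qquad \omega(k)=k\log\Big(1+\frac{n-1}k\Big).\tag{2}$$
The function $\omega$ is increasing, and $\omega(1)=\log n$.

**Lemma 6.** *The sequence $\mu_k$ is positive and decreasing. As $k,n\to\infty$ at any relative rate,*
$$T_k\sim A\,b_k^{-\nu},\qquad p_k\mu_k\sim\nu\Big(\frac1k+\frac2n\Big)T_k .$$

*Proof.* Put $\beta=\nu/\rho^2$ and $\alpha=(n-1)/2$. The classical formulas [16]
$$\phi(r)=\nu A\int_0^\infty e^{-tr^2/2}e^{-\beta/t}\,\frac{dt}{t^{1+\nu}},$$
$$e^{-t(1-u)}=\sum_kg_k(t)D_kQ_k(u),\qquad g_k(t)=\Gamma(\alpha+1)(2/t)^\alpha e^{-t}I_{k+\alpha}(t),$$
give $\mu_k=\nu A\int_0^\infty g_k(t)e^{-\beta/t}t^{-1-\nu}dt$. The Bessel function $I_a(t)$ is positive and decreasing in $a\ge0$, which proves the first claim.

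For $-a<z<1/2$, the Mellin transform of $e^{-t}I_a(t)$ is
$$\int_0^\infty t^{z-1}e^{-t}I_a(t)\,dt=\frac{\Gamma(a+z)\Gamma(\frac12-z)}{2^z\sqrt\pi\,\Gamma(1+a-z)}.$$
With the duplication formula this yields, for fixed $s>0$ and $k>s$,
$$J_k(s):=D_k\int_0^\infty \frac{g_k(t)}{t^{1+s}}\,dt=\frac{2^s\Gamma(\frac n2+s)}{\Gamma(\frac n2)}\,\frac{\Gamma(k-s)}{k!}\,\frac{(2k+n-1)\Gamma(k+n-1)}{\Gamma(k+n+s)} .$$
Thus $J_k(s)\sim b_k^{-s}\big(\frac1k+\frac1{k+n}\big)$.

Since $1-\beta/t\le e^{-\beta/t}\le1$, the number $a_k/(\nu A)$ lies between $J_k(\nu)-\beta J_k(\nu+1)$ and $J_k(\nu)$. As $b_k\ge k\to\infty$, it follows that
$$a_k\sim\nu A\,b_k^{-\nu}\Big(\frac1k+\frac1{k+n}\Big)\sim A\big(b_{k-1}^{-\nu}-b_k^{-\nu}\big),$$
uniformly as $\min\{k,n\}\to\infty$. Summation gives the formula for $T_k$. The last formula follows from $p_k/D_k\sim(k+n)/n$. ∎

The *window* is the set of degrees $k$ with $n^{-5}N\le p_k\le n^5N$. Let $k_0$ be the largest degree with $p_{k_0}\le n^{-3}N$. The degrees $k_0,w_0,\ell,\ell+1,L,L+1$ all lie in the window.

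**Lemma 7.** *One has $m\to\infty$ and the following.*

*i) Uniformly in the window, $k\sim\ell$, $b_k\sim b$, $T_k\sim T$ and $p_k\mu_k\asymp T/m$.*

*ii) If $k\le k_0$, then $N\mu_k\gtrsim n^2T$.*

*iii) $bN^{-4/n}/2\to1/(2e^2c)$.*

*iv) $N^{1/n}\asymp1+\ell/n$. If $c<\infty$, then $\ell\lesssim n^{3/2}$ and $\log N\lesssim m\log n$.*

*Proof.* Since $p_k\le(n+2)^k$, Assumption 1 gives $\ell\to\infty$. For each fixed $k$ one has $\omega(\ell)\ge\omega(k)\sim k\log n$, so $\omega(\ell)/\log n\to\infty$. In the window $|\log(p_k/p_\ell)|\lesssim\log n$, and (2) gives $k\sim\ell$. The rest of i) is Lemma 6. For ii), use $N\mu_k\ge n^3p_{k_0}\mu_{k_0}\asymp n^3T/m$.

Next, $\binom{n+\ell}n\le N\le2(n+2)\binom{n+\ell}n$. The binomial coefficient is at most $(n+\ell)^m$. Its $n$th root lies between $1+\ell/n$ and $e(1+\ell/n)$, and is asymptotic to $e\ell/n$ when $\ell/n\to\infty$. Also $N^{2/n}/n\to c$, because $N^{2/n}=(N^{2/d})^{1+1/n}$. This proves iv).

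If $\ell/n$ is bounded, then $c=0$ and $bN^{-4/n}\gtrsim\ell\to\infty$. If $\ell/n\to\infty$, then $b\sim\ell^2/n\sim nN^{2/n}/e^2$. In both cases iii) follows. ∎

The next lemma shows that $Q_k(u)$ behaves like $u^{b_k}$. Its proof uses Sturm comparison and Sonin's function, as in [17].

**Lemma 8.** *Let $k\ge1$, and define $\theta_0\in(0,\pi/2)$ by $\tan^2\theta_0=n/(4b_k)$. For $0\le\theta\le\theta_0$,*
$$(\cos\theta)^{(1+\delta)b_k}\le Q_k(\cos\theta)\le(\cos\theta)^{b_k},\qquad \delta=\frac{4b_k\tan^2\theta}{n} .\tag{3}$$
*For $n$ larger than an absolute constant, all $k\ge5$ and all $|u|\le1$,*
$$|Q_k(u)|\le\max\{|u|^{b_k},n^{-2}\}.\tag{4}$$

*Proof.* Let $y=Q_k(\cos\theta)$ and $f=\cos^a\theta$. By (1),
$$\big(\sin^{n-1}\theta\;f^2\,(y/f)'\big)'=\sin^{n-1}\theta\;fy\,\big[n(a-b_k)-a(a-1)\tan^2\theta\big].$$
Take $a=(1+\delta)b_k$ with a constant $0<\delta\le1$. The bracket is nonnegative while $\tan^2\theta\le\delta n/(4b_k)$. On that interval $y/f$ is nondecreasing as long as $y>0$, so $y\ge f$ throughout. This is the lower bound in (3). The case $\delta=1$ also gives $y>0$ and $y'\ge-2b_k\tan\theta\,y$ on $[0,\theta_0]$.

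For $a=b_k\ge1$ the bracket is nonpositive. This gives the upper bound in (3), and $y'\le0$ on $[0,\theta_0]$.

It follows that $y'(\theta_0)^2\le nb_k\,y(\theta_0)^2$. By (1), the function $y^2+y'^2/(nb_k)$ is nonincreasing on $[0,\pi/2]$. Hence
$$y^2\le2\Big(1+\frac{n}{4b_k}\Big)^{-b_k}\qquad\text{on }[\theta_0,\pi/2].$$
The right side decreases with $b_k$. For $b_k\ge5$ and large $n$ it is at most $2(20/n)^5\le n^{-4}$. Parity covers negative $u$. ∎

By (4) and Lemma 7(i),
$$|Q_k(x\cdot y)|\le n^{-2}\quad\text{for far points and all }k\text{ in or above the window.}\tag{5}$$

**Lemma 9.** *Let $k$ be in the window. Let $u=u(d)\in[0,1]$ satisfy $b(1-u^2)/2\to z\in[0,\infty]$. Then $R_k(u)\to\Psi(z)$ and $\sup_{|v|\le u}|R_k(v)|\to\Psi(z)$.*

*Proof.* Write $R_k=\mathbb E\,Q_J$, where $\mathbb P(J=j)=a_j/T_k$ for $j>k$. Lemmas 6 and 7, together with $b_{j+1}\sim b_j$, give $\mathbb P(b_J>sb)\to s^{-\nu}$ for $s>1$. Thus $b_J/b$ converges in law to the density $\nu s^{-1-\nu}$ on $[1,\infty)$.

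For $|v|\le u$, inequality (4) gives $|Q_J(v)|\le e^{-b_J(1-u^2)/2}+n^{-2}$. This proves the upper bounds and settles the case $z=\infty$. If $z<\infty$, then (3) gives $Q_j(u)=e^{-zb_j/b}+o(1)$ uniformly for bounded $b_j/b$. Hence $R_k(u)\to\Psi(z)$. ∎

## Appendix B. Probabilistic estimates

Let $\eta$ be the probability that two independent uniform points are near. The first part of the next lemma is a weak form of the extreme angle laws in [18].

**Lemma 10.** *i) Take between $N/3$ and $N$ independent uniform points. Let $u$ be either the largest inner product or the largest absolute inner product of two of them. Then $u\ge0$ with high probability, and $1-u^2\sim N^{-4/n}$.*

*ii) If $c<\infty$, then $N^3\eta^2\to0$. Consequently $N\eta=o(N^{-1/2})$ and $|\mathcal N|=o_P(\sqrt N)$, and with high probability no location is near two others.*

*Proof.* The variable $1-(x\cdot y)^2$ has the Beta$(n/2,1/2)$ law. Therefore
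$$s^{n/2}/n\le\mathbb P\big(1-(x\cdot y)^2\le s\big)\le s^{n/2},\qquad0\le s\le1 .$$
A union bound excludes pairs with $1-(x_i\cdot x_j)^2\le(1-n^{-1/2})N^{-4/n}$.

Now count the pairs with $x_i\cdot x_j\ge0$ and $1-(x_i\cdot x_j)^2\le(1+n^{-1/2})N^{-4/n}$. The expected count tends to infinity. By rotation invariance these events are pairwise independent, so Chebyshev's inequality proves i).

For ii), start from $\eta\le(1-n^{-8/b})^{n/2}$. If $\ell\le n^{1/4}$, then $\eta\le e^{-\sqrt n/2}$, while $\log N\lesssim n^{1/4}\log n$. If $\ell>n^{1/4}$, use $\eta^{2/n}\le8\log n/b$ and Lemma 7(iv):
$$(N^3\eta^2)^{1/n}\lesssim\frac{(1+\ell/n)^2\log n}{\ell}\to0 .$$
Finally, $\mathbb E|\mathcal N|\le N^2\eta$, and some location is near two others with probability at most $N^3\eta^2$. ∎

Three published inequalities will be used.

**(R)** Let $v_1,\dots,v_N$, $N\ge2$, be bounded i.i.d. vectors in a separable Hilbert space. Then, with an absolute constant,
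$$\mathbb E\Big\|\sum_iv_i\otimes v_i\Big\|\lesssim N\|\mathbb E\,v_1\otimes v_1\|+\log N\;\mathbb E\max_i|v_i|^2 .$$
This is Rudelson's inequality [19], applied after symmetrization in the span of the $v_i$.

**(L)** If $f$ is $1$-Lipschitz on $\mathbb S^n$ for the geodesic distance, then $\mathbb P(f>\mathbb Ef+t)\le e^{-(n-1)t^2/2}$ for $t>0$ [20].

**(T)** Let $X_i$ be finitely many centered i.i.d. Euclidean vectors with $|X_i|\le B$. Put $Z=|\sum_iX_i|$ and $\sigma^2=\sup_{|e|=1}\sum_i\mathbb E(e\cdot X_i)^2$. Then for $t>0$,
$$\mathbb P\big(Z>2\,\mathbb EZ+\sigma\sqrt{2t}+4Bt/3\big)\le e^{-t}.$$
This follows from Bousquet's form of Talagrand's inequality [21].

The next lemma uses the moving barrier of Batson, Spielman and Srivastava [22], which was applied to random matrices in [23]. Their potential, the trace of a resolvent, is replaced here by the trace of its exponential.

**Lemma 11.** *For each $d$, let $v_1,\dots,v_N$ be i.i.d. in $\mathbb R^D$, with $|v_i|^2=\Delta$ and $\mathbb E\,v_iv_i^{\rm T}\preceq\mu I$. Let $0<\xi\le1$, and suppose that $\Delta\to0$ and $\Delta\xi\log D\to0$. Fix $0<\varepsilon<1/2$ and put*
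$$\tau=\Delta^{-1/2}+\xi\log D,\quad S_j=\sum_{i\le j}v_iv_i^{\rm T},\quad U_j=\varepsilon+\frac{j\mu}{(1-\varepsilon)^2},\quad G_j=(U_jI-S_j)^{-1}.$$
*Call $j$ regular if $S_j\prec U_jI$ and $\operatorname{tr}e^{\tau G_j}\le De^{2\tau/\varepsilon}$. Suppose that for some constant $C_\varepsilon$, with high probability all regular $j<N$ satisfy*
$$|G_jv_{j+1}|\le C_\varepsilon\sqrt\Delta\,\big(1+\xi\|G_j\|\big).\tag{6}$$
*Then $\|S_N\|\le U_N$ with high probability.*

*Proof.* Suppose that $S_j\prec U_jI$. Write $v=v_{j+1}$, $\delta=\mu/(1-\varepsilon)^2$ and $G=(U_{j+1}I-S_j)^{-1}$. The matrix $G$ commutes with $G_j$, and $G_j-G=\delta G_jG\succeq\delta G^2$.

Call step $j$ *small* if $\tau|G_jv|^2\le\varepsilon$. For a small step, $\tau|Gv|^2\le\varepsilon$ and $v^{\rm T}Gv\le(\Delta\varepsilon/\tau)^{1/2}\le\varepsilon$. Hence $S_{j+1}\prec U_{j+1}I$, and the Sherman–Morrison formula gives
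$$G_{j+1}=G+qq^{\rm T},\qquad q=\frac{Gv}{\sqrt{1-v^{\rm T}Gv}} .$$
Since $e^s-1\le s(1+s)$ on $[0,1]$, one has $e^{\tau qq^{\rm T}}\preceq I+(1-\varepsilon)^{-2}\tau\,Gvv^{\rm T}G$. The Golden–Thompson inequality then yields
$$\operatorname{tr}e^{\tau G_{j+1}}\le\operatorname{tr}e^{\tau G}+(1-\varepsilon)^{-2}\tau\,v^{\rm T}Ge^{\tau G}Gv .$$
Given $v_1,\dots,v_j$, the right side has expectation at most
$$\operatorname{tr}\big[e^{\tau G}(I+\tau\delta G^2)\big]\le\operatorname{tr}e^{\tau G_j}.$$

Define $\Phi_j=\operatorname{tr}e^{\tau G_j}$ if all steps before $j$ are small, and $\Phi_j=0$ otherwise. By the above, $\Phi_j$ is a nonnegative supermartingale with $\Phi_0=De^{\tau/\varepsilon}$. It exceeds $De^{2\tau/\varepsilon}$ at some time with probability at most $e^{-\tau/\varepsilon}\to0$.

For regular $j$ one has $\|G_j\|\le2/\varepsilon+\tau^{-1}\log D$, so $\xi\|G_j\|\le2/\varepsilon+1$. Then (6) gives $\tau|G_jv_{j+1}|^2\lesssim\tau\Delta\to0$, and step $j$ is small. By induction, with high probability every $j\le N$ is regular. ∎

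When $\tau\ge1$, every regular index also satisfies
$$\big(D^{-1}\operatorname{tr}G_j^2\big)^{1/2}\le2/\varepsilon+1,\tag{7}$$
because $(g-2/\varepsilon)_+^2\le e^{\tau(g-2/\varepsilon)}$ for each eigenvalue $g$ of $G_j$.

The last lemma shows that the polynomial constraints can be met by a negligible correction. It holds for every $c\in[0,\infty]$.

**Lemma 12.** *Let $k$ be in the window, with $p_k=o(N)$. Let $y_0,\dots,y_{N'}$ be independent uniform points, where $N/3\le N'\le N$. Let $g(y_0)\in\mathbb R^{N'}$ be the vector of least norm such that $\sum_{i\ge1}g_if(y_i)=f(y_0)$ for all polynomials $f$ of degree at most $k$. Then*
$$|g|=o_P(1),\qquad g^{\rm T}\mathbf K_{>k}\,g=o_P(T),$$
*where $\mathbf K_{>k}$ is formed at $y_1,\dots,y_{N'}$.*

*Proof.* Let $P$ be the orthogonal projector onto the values of these polynomials at all $N'+1$ points, and let $h=P_{00}$. The leave-one-out formula for least squares and exchangeability give
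$$g_i=\frac{P_{i0}}{1-h},\qquad |g|^2=\frac h{1-h},\qquad \mathbb Eh=\frac{p_k}{N'+1}.\tag{8}$$
This proves the first claim.

Let $K$ be the matrix $\mathbf K_{>k}$ formed at all $N'+1$ points. Its off-diagonal entries have second moment $\sum_{j>k}D_j\mu_j^2\le\mu_kT_k$. Exchangeability and the bound $\operatorname{tr}(PK)\le\sqrt{p_k}\,\|K\|_F$ give
$$\mathbb E\,(Pe_0)^{\rm T}K(Pe_0)=\frac{\mathbb E\operatorname{tr}(PK)}{N'+1}\le\Big(\frac{p_kT_k^2}{N'+1}+p_k\mu_kT_k\Big)^{1/2}=o(T).$$
Since $(0,g)=(Pe_0-he_0)/(1-h)$, the triangle inequality for the seminorm of $K$ proves the second claim. ∎

## Appendix C. Proofs

### Proof of Proposition 4

By Lemma 10(ii), the near pairs are disjoint with high probability. In that case $\|\mathbf H\|$ is the largest absolute entry of $\mathbf H$. This is at most $\psi+o_P(1)$, by Lemmas 10(i), 7(iii) and 9.

Let $F(x,y)$ equal $R_L(x\cdot y)$ for far points and zero otherwise. Since $T_L\sim T$, it remains to show that the matrix $E=(F(x_i,x_j))_{i,j}$, which has zero diagonal, tends to zero in norm.

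Lemma 7(i) gives $N\mu_{L+1}/T_L\le n^{-3}$. By the Schur test, deleting the near pairs changes the integral operator with kernel $R_L$ by at most $\eta$ in norm. Together with (5) and Lemma 10(ii), this yields
$$|F|\le n^{-2},\qquad N\|F(\cdot,y)\|_{L^2}^2\le n^{-3},\qquad N\|F\|_{L^2\to L^2}\le2n^{-3}.$$

The matrix $E$ is four times the average of its blocks $E_{\mathcal J\times\mathcal J^c}$, extended by zero, over all index sets $\mathcal J$. Hence $\mathbb E\|E\|\le4\,\mathbb E\|E'\|$, where $E'=(F(x_i,y_j))_{i,j}$ and $y_1,\dots,y_N$ is an independent sample.

Given the $y_j$, the rows $r_i$ of $E'$ are i.i.d. Their second moment matrix is the Gram matrix of the functions $F(\cdot,y_j)$ in $L^2$. Apply (R) first to the rows and then to these functions:
$$\mathbb E\|E'\|^2\lesssim n^{-6}+n^{-3}\log N+\log N\;\mathbb E\max_i|r_i|^2 .$$

Given $x_i$, the variable $n^4|r_i|^2$ is a sum of independent terms in $[0,1]$ with total mean at most $n$. Thus $\mathbb E\exp(n^4|r_i|^2)\le e^{2n}$, and so $\mathbb E\max_i|r_i|^2\le n^{-4}(2n+\log N)$. Since $\log N\lesssim n\log n$, it follows that $\mathbb E\|E'\|^2\to0$. ∎

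### Proof of Proposition 5

Divide the covariance by $(1+\gamma)T$. Then $T\le1$, and $N\mu_k\le1$ for all $k>w$. The claims become $\|\mathbf M\|\le N\mu_{w+1}+o_P(1)$ and $\|\mathbf M_{\mathcal N\mathcal N}\|=o_P(1)$.

For $\mathcal I\subset(w,L]$, let $v(x)$ have the coordinates $\sqrt{\mu_k}\,Y_{k,i}(x)$ with $k\in\mathcal I$, and put $v_i=v(x_i)$. In the notation of Lemma 11,
$$\|\mathbf K_{\mathcal I}\|=\|S_N\|,\qquad \Delta=\sum_{k\in\mathcal I}a_k,\qquad \log D\lesssim m\log n .$$
The matrix $\Sigma=\mathbb E\,v_iv_i^{\rm T}$ is diagonal, with largest entry $\mu=\mu_{\min\mathcal I}$. If Lemma 11 applies for every fixed $\varepsilon$, then $\|\mathbf K_{\mathcal I}\|\le N\mu+o_P(1)$. Its hypotheses are now checked in three cases, with constants allowed to depend on $\varepsilon$.

*Case 1: $w<k_0$.* Take $\mathcal I=(w,L]$. Lemma 7(ii) gives $T\lesssim n^{-2}$. Hence $\Delta\le p_{k_0}\mu_{w+1}+T_{k_0}\lesssim n^{-2}$, and $\Delta\log D\to0$. Condition (6) is trivial with $\xi=1$.

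In the remaining two cases all degrees in $[w,L]$ lie in the window.

*Case 2: $w\ge k_0$ and $\ell\le n^{1/4}$.* Here $p_k/p_{k-1}\ge\sqrt n$ in the window. So $(w,L]$ contains a bounded number of degrees, and $\mu_{k+1}/\mu_k\to0$ for each of them. By the triangle inequality it suffices to treat $\mathcal I=\{k\}$. Then $\Delta=\mu D\lesssim1/m$.

One has $|v(x)-v(y)|^2=2\Delta(1-Q_k(x\cdot y))$ and $Q_k'(1)=b_k$. Hence $v$ is $\sqrt{\Delta b_k}$-Lipschitz for the geodesic distance. Condition on $x_1,\dots,x_j$, with $j$ regular. By (7), the function $x\mapsto|G_jv(x)|$ has mean at most $(\mu\operatorname{tr}G_j^2)^{1/2}\lesssim\sqrt\Delta$. By (L), condition (6) holds outside probability $N^{-2}$, with
$$\xi=2\Big(\frac{b_k\log N}{n-1}\Big)^{1/2}\lesssim n^{-1/4}\sqrt{\log n}.$$
A union bound covers all $j$, and $\Delta\xi\log D\lesssim\xi\log n\to0$.

*Case 3: $w\ge k_0$ and $\ell>n^{1/4}$.* Take $\mathcal I=(w,L]$ and $\xi=\sqrt\Delta$. Since $D_k/p_k\le\log(p_k/p_{k-1})$,
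$$\Delta=\sum_{k\in\mathcal I}\frac{D_k}{p_k}\,p_k\mu_k\lesssim\frac{\log n}m,\qquad \Delta\xi\log D\lesssim\frac{(\log n)^{5/2}}{\sqrt m}\to0 .$$

Put $B_j=(U_jI-j\Sigma)^{-1}$. Then $\|B_j\|\le1/\varepsilon$ and $G_j=B_j+G_j(S_j-j\Sigma)B_j$. Thus (6) follows if, with high probability,
$$|(S_j-j\Sigma)B_jv_{j+1}|\lesssim\Delta\qquad\text{for all }j<N.\tag{9}$$

Condition on $x=x_{j+1}$. The vector in (9) is the centered version of $\sum_{i\le j}f(x_i)v_i$, where
$$f(y)=v(y)^{\rm T}B_jv(x)=\sum_{k\in\mathcal I}\frac{a_k}{U_j-j\mu_k}\,Q_k(x\cdot y).$$
This function satisfies $|f|\le\Delta/\varepsilon$ and $N\,\mathbb Ef^2\le\Delta/\varepsilon^2$. By (5), it also satisfies $|f(y)|\le n^{-2}\Delta/\varepsilon$ for $y$ far from $x$.

Split $f$ into its near and far parts, and center the two sums separately. On the event that no location is near two others, the near sum has norm at most $(1+N\eta)\Delta^{3/2}/\varepsilon$. For the far sum, the parameters in (T) satisfy
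$$\mathbb EZ\le\Delta/\varepsilon,\qquad \sigma\le n^{-2}\Delta/\varepsilon,\qquad B\le2n^{-2}\Delta^{3/2}/\varepsilon,$$
where the bound on $\sigma$ uses $N\Sigma\preceq I$. Taking $t=2\log N\lesssim n\log n$ and a union bound over $j$ proves (9). This completes the bound on $\|\mathbf M\|$.

For the second claim take $\mathcal I=(w,L]$. In all three cases the corresponding $\Delta$ tends to zero. Suppose that the near pairs are disjoint. The diagonal of $\mathbf M_{\mathcal N\mathcal N}$ and its entries at near pairs together have norm at most $2\Delta$. The remaining entries have squared Frobenius norm at most
$$\sum_{i,i',j,j'\ \text{distinct}}\mathbf 1\{x_i\text{ near }x_{i'}\}\,\mathbf 1\{x_j\text{ near }x_{j'}\}\,\mathbf M_{ij}^2 .$$
Since $\mathbb E\,\mathbf M_{12}^2=\operatorname{tr}\Sigma^2\le\Delta/N$, this sum has expectation at most $N^3\eta^2\Delta\to0$. ∎

### Proof of Theorem 1

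*Step 1: outer bounds for $c<\infty$.* Since $\mathbf C\succeq\mathbf K_{>L}$, Proposition 4 gives
$$\lambda_{\min}(\mathbf C_{\mathbf W})\ge(1-\psi-o_P(1))\,T.$$

As $\mathbf M$ is positive semidefinite, $\|\mathbf M_{\mathcal N\mathcal N^c}\|^2\le\|\mathbf M\|\,\|\mathbf M_{\mathcal N\mathcal N}\|$. By Proposition 5, the matrix $\mathbf M$ therefore differs from its block on $\mathcal N^c\times\mathcal N^c$ by $o_P((1+\gamma)T)$. The matrix $\mathbf H$ is supported on $\mathcal N\times\mathcal N$. Hence
$$\lambda_{\max}(\mathbf C_{\mathbf W})\le T+\|\mathbf M+T\mathbf H\|+o_P(T)\le(1+o_P(1))\big(1+\max\{\gamma,\psi\}\big)T .$$

*Step 2: the closest pair, for any $c$.* Let $k=\max\{w,w_0\}$. This degree is in the window, and $p_k=o(N)$. Divide the indices into two halves. Let $x_i,x_j$, with $i<j$, be the closest pair in the first half. By rotation invariance, each of these two points is uniform and independent of the second half.

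Take the vectors $g(x_i)$ and $g(x_j)$ of Lemma 12, supported on the second half, and put
$$z_\pm=\big(e_i-g(x_i)\big)\pm\big(e_j-g(x_j)\big)\in\mathcal P_k^\perp\subset\mathcal P_w^\perp .$$
Lemmas 10(i), 7(iii) and 9 give $R_k(x_i\cdot x_j)\to\psi$. Lemma 12 then gives $|z_\pm|^2\to2$ and
$$z_\pm^{\rm T}\mathbf Cz_\pm=z_\pm^{\rm T}\mathbf K_{>k}z_\pm=2\big(1\pm\psi+o_P(1)\big)T .$$
Consequently,
$$\lambda_{\min}(\mathbf C_{\mathbf W})\le(1-\psi+o_P(1))\,T,\qquad \lambda_{\max}(\mathbf C_{\mathbf W})\ge(1+\psi-o_P(1))\,T.$$
For $c=\infty$ one has $\psi=1$, which proves ii).

*Step 3: the lowest remaining degrees, for $c<\infty$.* It remains to prove $\lambda_{\max}(\mathbf C_{\mathbf W})\ge(1-o_P(1))(1+\gamma)T$. By Step 2 it may be assumed that $\gamma$ has a limit in $(0,\infty]$. Then $p_{w+1}=o(N)$, for otherwise Lemma 7(i) would give $\gamma\to0$ along a subsequence.

Fix a small $\varepsilon>0$. Let $k\ge w+1$ be the smallest degree with $p_k\ge(1+\varepsilon)p_w$. We claim that
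$$p_k=o(N),\qquad \mu_k\ge(1-3\varepsilon)\mu_{w+1}.\tag{10}$$
This is clear if $k=w+1$. Otherwise $p_{w+1}/p_w<1+\varepsilon$, which forces $w\to\infty$. As the successive ratios decrease, $p_k\le(1+\varepsilon)^2p_w$. Then (2) gives $k\sim w$, and Lemma 6 gives $p_k\mu_k\sim p_{w+1}\mu_{w+1}$. This proves (10).

Let $Y$ be the $N\times p_k$ matrix of values of the orthonormal harmonics of degree at most $k$. Its rows are independent and isotropic, with squared norm $p_k$. Therefore
$$\mathbb E\|N^{-1}Y^{\rm T}Y-I\|_F^2\le p_k^2/N=o(p_k).$$
So $YY^{\rm T}$ has $(1-o_P(1))p_k$ eigenvalues above $(1-\varepsilon)N$. Intersect the corresponding eigenspace with $\mathcal P_w^\perp$, and recall that $\mathbf K_{\le k}\succeq\mu_kYY^{\rm T}$. With high probability this gives a subspace $V\subset\mathcal P_w^\perp$, of dimension at least $\varepsilon p_k/2$, on which
$$z^{\rm T}\mathbf K_{\le k}\,z\ge(1-4\varepsilon)\gamma T\,|z|^2 .$$
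This suffices if $\gamma\to\infty$.

If $\gamma$ is bounded, then $p_k>n^{-3}N$ by Lemma 7(ii), while $|\mathcal N|=o_P(\sqrt N)$. With high probability $V$ therefore contains a unit vector $z$ that vanishes on $\mathcal N$. Then $\mathbf Hz=0$. Since $k\le L$, Proposition 4 gives
$$z^{\rm T}\mathbf Cz\ge z^{\rm T}\mathbf K_{\le k}z+z^{\rm T}\mathbf K_{>L}z\ge\big((1-4\varepsilon)\gamma+1-o_P(1)\big)T .$$
As $\varepsilon$ is arbitrary, i) follows. ∎

### Proof of Corollary 2

If $w<k_0$, both $\gamma$ and $N/(mp_{w+1})$ tend to infinity. Otherwise $\gamma\asymp N/(mp_{w+1})$ by Lemma 7(i). For $w=w_0$ this is $O(m^{-1/2})$, so $\gamma\to0$. All three statements now follow from Theorem 1. ∎

### Proof of Theorem 3

Form all matrices at the $N+1$ points $x_0,\dots,x_N$. Replacing $N$ by $N+1$ preserves Assumption 1 and changes $T$ by a factor $1+o(1)$. The error $\mathrm{MSE}_w$ is the minimum of $z^{\rm T}\mathbf Cz$ over the vectors $z=(1,-g)$ that annihilate the polynomials of degree at most $w$.

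By Lemma 10(ii), with high probability $x_0$ is near no other location. Proposition 4 and $\psi<1$ then give, uniformly in $g$,
$$z^{\rm T}\mathbf Cz\ge(1-o_P(1))\big(1+(1-\psi)|g|^2\big)T .\tag{11}$$

If $p_w=o(N)$, take $g$ from Lemma 12 with $k=\max\{w,w_0\}$. Then $z^{\rm T}\mathbf Cz=z^{\rm T}\mathbf K_{>k}z\sim T$. Together with (11), this gives $\mathrm{MSE}_w\sim T$. The case $w=-1$ is included.

Conversely, (8) holds for any degree with $p_w\le N$. Thus every unbiased $g$ satisfies $|g|^2\ge h$, where $0\le h\le1$ and $\mathbb Eh=p_w/(N+1)$. If $\mathrm{MSE}_w\sim T$, then (11) forces $h\to0$ in probability. Hence $\mathbb Eh\to0$, that is, $p_w=o(N)$. ∎

## References

[1] J. E. Castrillón-Candás. Spatial best linear unbiased prediction: a computational mathematics approach for high dimensional massive datasets. arXiv:1701.00285.

[2] J. E. Castrillón-Candás, M. G. Genton, R. Yokota. Multi-level restricted maximum likelihood covariance estimation and kriging for large non-gridded spatial datasets. *Spatial Statistics* 18, 2016.

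[3] F. J. Narcowich, J. D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64, 1991.

[4] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68, 1992.

[5] I. H. Sloan, H. Wendland. Inf-sup condition for spherical polynomials and radial basis functions on spheres. *Math. Comp.* 78, 2009.

[6] F. Schäfer, T. J. Sullivan, H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 2021.

[7] S. Avesani, R. Kempf, M. Multerer, H. Wendland. Samplet compression for conditionally positive definite kernels and universal Kriging. arXiv:2608.24283.

[8] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

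[10] T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.

[11] Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.

[12] D. Kogan, S. Nandy, J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.

[13] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[14] C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

[15] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

[16] F. W. J. Olver et al., editors. *NIST Handbook of Mathematical Functions*, Chapter 10. Cambridge University Press, 2010.

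[17] G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.

[18] T. Cai, J. Fan, T. Jiang. Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.* 14, 2013.

[19] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.

[20] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[21] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 2002.

[22] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[23] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.
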